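# Zero-Shot Prediction Without a Generalization Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction in a changing system at time points for which no recent data are informative. Invariant subspace decomposition (ISD) addresses this zero-shot task by isolating a time-invariant component of the regression parameter. Its guarantees assume that the decomposition is known and remains valid in the future. We show that neither assumption is needed. Suppose that the distribution changes arbitrarily, at unknown times at least $w\ge2$ steps apart. A polynomial-time procedure then explains nearly as much variance as the invariant component computed in hindsight, at all but a vanishing fraction of $n$ time points. The minimax rate of the average shortfall is $\min\{(nw)^{-1/3},w^{-1}\}$, up to logarithms. No identifiability, eigengap or smoothness condition is required. Such a guarantee is impossible for $w=1$, and for the maximin effect it is impossible for every fixed $w$. Finally, we give a necessary and sufficient condition for a general notion of invariance to admit such a guarantee, and use it to extend ISD to nonparametric regression.

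## 1 Introduction

A predictor in a changing system is most exposed just after a change, when it has seen no data from the new regime. If changes are frequent, it is exposed much of the time, and refitting on recent observations is of little help.

One remedy is to maximize the worst explained variance over the observed regimes, which gives the maximin effect (Meinshausen and Bühlmann, 2015). Another is to use only relations that have stayed invariant (Peters et al., 2016; Arjovsky et al., 2019). Guarantees for invariant predictors usually require the training data to be diverse enough to reveal every way in which the system can change. Zhou et al. (2026), for example, obtain minimax rates for an invariant subspace under a separation condition. Kostin et al. (2024) allow partial identification, for a prescribed class of additive shifts. Rosenfeld et al. (2022) instead treat the environments as an adversarial sequence. Their regret allows gains at some times to cancel failures at others, and is minimized by pooling the data when the environments are mixtures of fixed ones.

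Lazzaretto et al. (2025) introduce ISD for a regression parameter that varies with time. They write it as an invariant component $\beta^{\rm inv}$ plus a time-varying residual, in two subspaces whose covariates are uncorrelated. The explained variance
$$\Delta_t(\beta):=\operatorname{Var}(Y_t)-\operatorname{Var}(Y_t-X_t^\top\beta)$$
of $\beta^{\rm inv}$ is then never negative. Their generalization assumption states that the decomposition of the historical data holds at all later times. Their finite sample theorem concerns adaptation with known subspaces. They identify subspace estimation as the main limitation, and leave nonlinear models open. Their bandit extension (Lazzaretto et al., 2026) accounts for subspace errors, but still relies on the historical data to reveal the decomposition.

In this work we let the future break invariances that held in the past. At each time $t$, a procedure chooses $\hat\beta_t$ using only earlier observations. We compare it with a parameter $\beta$ through the *shortfall*
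$$\operatorname{Sh}_n(\beta):=\frac1n\sum_{t=1}^n\mathbb E\big[\Delta_t(\beta)-\Delta_t(\hat\beta_t)\big]_+ ,\tag{1}$$
and take for $\beta$ the invariant component of the whole period $[n]=\{1,\dots,n\}$. The positive part prevents cancellation. The expected fraction of times at which the procedure trails $\beta^{\rm inv}$ by more than $\epsilon$ is at most $\operatorname{Sh}_n(\beta^{\rm inv})/\epsilon$. The same bound holds for the times at which its explained variance is below $-\epsilon$.

We obtain three results for regimes that last at least $w$ steps.

1. For $w\ge2$, the minimax shortfall is $\min\{(nw)^{-1/3},w^{-1}\}$ up to logarithms (Theorem 3). It tends to zero even if the distribution changes at every second step.
2. For fixed $w$, no procedure approaches the maximin value in this sense, however large $n$ is (Proposition 1). The more conservative target of ISD is thus attainable where the maximin effect is not.
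3. Under compactness conditions, a notion of invariance is attainable exactly when, on each set of distributions, one predictor dominates all the invariant ones (Theorem 4). A nonparametric version of ISD has this property (Corollary 1).

The linear estimator does not select subspaces. It solves one linear system for a soft projection, and it draws on several existing ideas. Commutator operators are used for joint block diagonalization by Maehara and Murota (2011). Ours has the form studied by Lindblad (1976), and its resolvent is a matrix analogue of personalized PageRank, whose level sets are analyzed by Andersen et al. (2006). Our treatment of unknown change points extends the unbiased variance estimator of Hao et al. (2021). Theorem 4 uses approachability (Blackwell, 1956; Abernethy et al., 2011).

Section 2 defines the target and the soft projection. Section 3 gives the estimator and its guarantees, Section 4 the minimax rate, and Section 5 the nonlinear theory. All proofs are in the appendices.

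## 2 Invariant components and soft projections

**Setting 1.** The vectors $(X_t,Y_t)\in\mathbb R^p\times\mathbb R$, $t\in\mathbb N$, are independent. For a known $K\ge1$ they satisfy
$$\mathbb EX_t=0,\qquad \Sigma_t:=\operatorname{Var}(X_t)\succeq K^{-1}I,\qquad \mathbb E(\|X_t\|^2+Y_t^2)^2\le K .$$

Put $c_t:=\mathbb E[X_tY_t]$ and $\gamma_t:=\Sigma_t^{-1}c_t$, so that $\Delta_t(\beta)=2c_t^\top\beta-\beta^\top\Sigma_t\beta$. The conditional mean need not be linear. We regard $m_t:=(\Sigma_t,c_t)$ as a vector in a Euclidean space of dimension $d\le p^2+p$. A pair $m=(\Sigma,c)$ is *regular* if $\Sigma\succeq K^{-1}I$ and $\|m\|^2\le K$. Each $m_t$ is regular, and the definitions of this section apply to any regular sequence.

A sequence is *$w$-persistent* if $\mathbb N$ can be partitioned into intervals of at least $w$ points, called regimes, on each of which it is constant. The regimes are never given to the procedure.

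We write $a\lesssim b$ if $a\le Cb$, where $C$ is bounded by a fixed polynomial in $p$ and $K$. Matrix norms without a subscript are operator norms, and $[A,S]:=AS-SA$.

### 2.1 The largest decomposition

**Definition 1.** A *decomposition* on $\mathcal T\subseteq\mathbb N$ consists of subspaces $\mathcal S\oplus\mathcal R=\mathbb R^p$ and a vector $\beta\in\mathcal S$ such that, for all $t\in\mathcal T$,
$$u^\top\Sigma_tv=0\quad\text{for all }u\in\mathcal S,\ v\in\mathcal R,\qquad\text{and}\qquad\gamma_t-\beta\in\mathcal R .$$

This covers both the orthogonal and the non-orthogonal decompositions of Lazzaretto et al. (2025). Fix $N$, let $\bar m=(\bar\Sigma,\bar c)$ be the average of $m_1,\dots,m_N$, and define
$$W:=\bar\Sigma^{-1/2},\qquad \phi:=W\bar c,\qquad S_t:=W\Sigma_tW,\qquad g_t:=Wc_t-S_t\phi .$$

**Lemma 1.** *Let $\mathcal T\supseteq[N]$. The decompositions on $\mathcal T$ correspond to the orthogonal projections $\Pi$ with*
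$$[\Pi,S_t]=0\quad\text{and}\quad\Pi g_t=0\qquad\text{for all }t\in\mathcal T,\tag{2}$$
*through $\mathcal S=W\operatorname{ran}\Pi$, $\mathcal R=W\ker\Pi$ and $\beta=W\Pi\phi$. Exactly one of them has a subspace $\mathcal S$ containing all the others. Its vector $\beta^{\rm inv}(\mathcal T)$ satisfies $\Delta_t(\beta^{\rm inv}(\mathcal T))\ge\Delta_t(\beta)\ge0$ for every decomposition and all $t\in\mathcal T$.*

We call $\beta^{\rm inv}(\mathcal T)$ the invariant component on $\mathcal T$. It exists without a uniqueness assumption, but it cannot be estimated uniformly.

**Example 1.** Let $\Sigma_t=I$, and let $\gamma_t=e_1\pm\delta v$ take both signs equally often, for a unit vector $v$. For every $\delta>0$ we have $\beta^{\rm inv}=e_1-(v^\top e_1)v$. This depends on $v$, although the models for different $v$ become indistinguishable as $\delta\to0$.

### 2.2 Soft projection

We replace the constraints (2) by a penalty. For symmetric matrices $A$ and $A'$, let
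$$\partial_tA:=\big([A,S_t],\ \sqrt2Ag_t\big),\qquad \mathcal E(A,A'):=\sum_{t=1}^N\langle\partial_tA,\partial_tA'\rangle,\qquad\mathcal E(A):=\mathcal E(A,A).$$
For $\lambda>0$, the *soft projection* $B$ minimizes $\mathcal E(A)+\lambda\|I-A\|_F^2$ over symmetric $A$. Equivalently,
$$\mathcal E(B,A)+\lambda\operatorname{tr}(BA)=\lambda\operatorname{tr}A\qquad\text{for all symmetric }A.\tag{3}$$
The corresponding predictor is $WB\phi$. We show in Appendix A that $B$ acts as the identity on every invariant subspace, and that whatever it keeps of the residual subspace does little harm.

**Example 1 (continued).** Here $B=I-\frac{2N\delta^2}{\lambda+2N\delta^2}vv^\top$. The direction $v$ is kept if its variation is small and removed if it is large. When $\Sigma_t$ varies, the commutator term extends this shrinkage to the directions correlated with $v$.

## 3 The estimator and its finite sample guarantees

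### 3.1 Estimating the soft projection

We can write $\partial_tA=D_Am_t$, where $D_A$ is the linear map
$$D_A(\Sigma,c):=\big([A,W\Sigma W],\ \sqrt2AW(c-\Sigma\bar\Sigma^{-1}\bar c)\big).$$
Hence $\mathcal E(A,A')=\operatorname{tr}(D_AGD_{A'}^\top)$ with $G:=\sum_{t\le N}m_tm_t^\top$. It is therefore enough to estimate $\bar m$ and $G$. No individual $\Sigma_t$ or $\gamma_t$ has to be estimated.

Let $w\ge2$ and $h:=\lfloor w/2\rfloor$. Put $M_t:=(X_tX_t^\top,X_tY_t)$, with $M_t:=0$ for $t\le0$, and $M_t^\pm:=h^{-1}\sum_{i=1}^hM_{t\pm i}$. From the first $N+h$ observations compute
$$\hat m=(\hat\Sigma,\hat c):=\frac1N\sum_{t=1}^NM_t,\qquad \hat G:=\operatorname{sym}\sum_{t=1}^N\Big(M_t(M_t^+)^\top+M_t^-M_t^\top-M_t^-(M_t^+)^\top\Big),\tag{4}$$
where $\operatorname{sym}$ denotes the symmetric part. If $(m_t)$ is $w$-persistent, then $\hat G$ is unbiased wherever the change points lie.

Substituting $(\hat m,\hat G)$ for $(\bar m,G)$ gives $\hat W$, $\hat D_A$ and $\hat{\mathcal E}$. Let $\hat B$ be the symmetric solution of (3) with $\hat{\mathcal E}$ in place of $\mathcal E$, and define
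$$\hat\beta^N:=\hat W\hat B\hat W\hat c.\tag{5}$$
We set $\hat\beta^N:=0$ if $\hat\Sigma$ or the linear system is singular, or if (5) has norm above $2K^2$.

### 3.2 Guarantee for a fixed history

For a time $t$ and a decomposition with projection $\Pi$, define the leverage and the gap by
$$\ell_t:=m_t^\top(G+\lambda I)^{-1}m_t,\qquad \mu:=\inf\{\mathcal E(A):A=A^\top,\ A\Pi=0,\ \|A\|_F=1\}\in[0,\infty].$$

**Theorem 1.** *In Setting 1, let $(m_t)$ be $w$-persistent with $w\ge2$, and let $h\le\lambda\le N$. For every $t\in\mathbb N$ and every decomposition $(\mathcal S,\mathcal R,\beta)$ on $[N]\cup\{t\}$,*
$$\mathbb E\big[\Delta_t(\beta)-\Delta_t(\hat\beta^N)\big]_+\lesssim\lambda\min\Big\{\ell_t,\frac1\mu\Big\}+\frac\lambda N+\frac1\lambda+\frac N{w\lambda^2}.$$

The largest decomposition on $[N]$ always has $\mu>0$ (Lemma 2). If it generalizes, and if $w\le\sqrt N$ and $\lambda=N^{2/3}w^{-1/3}$, the bound is of order $(1+N/\mu)(Nw)^{-1/3}$ at every future time. The leverage bound involves no gap, and it lets us drop the generalization assumption.

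### 3.3 Guarantee without generalization

Let $\lambda\ge h$ be an integer. We refit only once every $\lambda$ steps:
$$\hat\beta_t:=\hat\beta^{(k-1)\lambda}\quad\text{for }k\lambda<t\le(k+1)\lambda,\ k\ge2,\qquad\hat\beta_t:=0\quad\text{for }t\le2\lambda.\tag{6}$$
The next result holds for every sequence in Setting 1. Persistence and the decomposition need only hold approximately.

**Theorem 2.** *In Setting 1, let $n,w\ge2$. Let $(m_t^\circ)$ be any regular $w$-persistent sequence, let $\beta^\circ$ be its invariant component on $[n]$, and put $\rho^2:=n^{-1}\sum_{t\le n}\|m_t-m_t^\circ\|^2$. Then the procedure (6) satisfies*
$$\operatorname{Sh}_n(\beta^\circ)\lesssim\frac{\lambda\log n}n+\frac{1+n\rho^2}\lambda+\frac n{w\lambda^2}.$$
*In particular, if $(m_t)$ is $w$-persistent, $w\le\sqrt n$ and $\lambda=\lceil n^{2/3}w^{-1/3}\rceil$, then*
$$\operatorname{Sh}_n\big(\beta^{\rm inv}([n])\big)\lesssim(nw)^{-1/3}\log n.$$

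The procedure can fail at a time when an apparent invariance breaks. Such a time has high leverage, however, and the total leverage is only logarithmic in $n$.

## 4 Analysis of the zero-shot task

Let $\mathfrak R(n,w)$ be the minimax value of $\operatorname{Sh}_n(\beta^{\rm inv}([n]))$. The infimum is over all possibly randomized procedures in which $\hat\beta_t$ depends on the first $t-1$ observations. The supremum is over all sequences in Setting 1 with $w$-persistent $(m_t)$.

**Theorem 3.** *Let $p\ge2$, $K\ge(p+7)^2$ and $2\le w\le n$, and put $r:=\min\{(nw)^{-1/3},w^{-1}\}$. Then*
$$\frac r{64}\le\mathfrak R(n,w)\lesssim r\log^2n.$$

The theorem shows when the distant past is useful. If $w\ge\sqrt n$, refitting on the current regime is optimal up to logarithms. If $w\ll\sqrt n$, the rate improves with the length of the history. Indeed, the proof shows that a procedure using only the last $L\ge w$ observations has worst-case shortfall at least $\min\{(Lw)^{-1/3},w^{-1}\}/64$.

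The condition $w\ge2$ cannot be removed, and the target cannot be replaced by the maximin value $v^{\rm mm}:=\max_\beta\min_{t\le n}\Delta_t(\beta)$.

**Proposition 1.** *Let $K\ge(p+1)^2$ and $n\geq1$.*

*(i) We have $\mathfrak R(n,1)\ge1/32$.*

*(ii) For every $w$ and every procedure, some $w$-persistent sequence in Setting 1 has*
$$\frac1n\sum_{t=1}^n\mathbb E\big[v^{\rm mm}-\Delta_t(\hat\beta_t)\big]_+\ge\frac1{4(w+1)^6}.$$

The difference between the two targets has a simple source. Invariance is a system of equations, and the total squared violation of these equations can be estimated from short regimes. The maximin value is defined by inequalities, whose violation is not determined by finitely many moments.

## 5 Nonlinear models and other notions of invariance

**Setting 2.** The observations $Z_t=(X_t,Y_t)$ are independent, with laws $P_t$ in a weakly compact set $\mathcal P$. The predictors form a convex, compact, metrizable set $\mathcal F$ of functions, and the explained variance $\Delta_P(f)$ is continuous in $(P,f)$. A *notion of invariance* is a compact metric space $\Theta$ of hypotheses, with continuous maps $\theta\mapsto f_\theta\in\mathcal F$ and $V:\Theta\times\mathcal P\to[0,\infty)$. We assume that
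$$V(\theta,P)=\int v_\theta\,dP^{\otimes w},$$
where the second moments of the kernels $v_\theta$ are bounded uniformly over $\theta$ and over products of $w$ laws in $\mathcal P$.

A hypothesis $\theta$ *holds on* $\mathcal Q\subseteq\mathcal P$ if $V(\theta,P)=0$ for all $P\in\mathcal Q$. The notion is *attainable* if, for every $\epsilon>0$ and all large $n$, there are predictors $\hat f_t\in\mathcal F$ based on $Z_1,\dots,Z_{t-1}$ such that
$$\frac1n\sum_{t=1}^n\mathbb E\big[\Delta_{P_t}(f_\theta)-\Delta_{P_t}(\hat f_t)\big]_+\le\epsilon$$
for every $w$-persistent $(P_t)$ and every $\theta$ that holds on $\{P_1,\dots,P_n\}$.

**Theorem 4.** *In Setting 2, a notion of invariance is attainable if and only if it has the following dominance property. For every nonempty $\mathcal Q\subseteq\mathcal P$, some $f\in\mathcal F$ satisfies $\Delta_P(f)\ge\Delta_P(f_\theta)$ for all $P\in\mathcal Q$ and all $\theta$ that hold on $\mathcal Q$.*

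Dominance is a population property. Once it holds, neither short regimes nor an unknown future is an obstacle. It can fail for weaker notions than ISD.

**Example 2.** Lazzaretto et al. (2025) call $\beta$ time-invariant if $\operatorname{Cov}(Y_t-X_t^\top\beta,X_t^\top\beta)=0$ for all $t$. Take two Gaussian linear models, one with $\Sigma=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ and $\gamma=e_1$, and one with $\Sigma=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ and $\gamma=e_2$. Both $e_1$ and $e_2$ are time-invariant, and each is the unique optimum in one model. No predictor dominates both, so this notion is not attainable.

We now define nonlinear ISD. Let $\mathcal P$ consist of the laws $P$ such that

- $\mathbb E\exp((\|X\|^2+Y^2)/K)\le2$;
- the law of $X$ is bounded below by $K^{-1}\mathcal N(0,K^{-1}I)$;
- $f_P(x):=\mathbb E_P[Y\mid X=x]$ is $K$-Lipschitz.

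Let $\mathcal F$ be the set of $K$-Lipschitz functions vanishing at $0$, with locally uniform convergence. A hypothesis is a pair $\theta=(\Pi,g)$ of an orthogonal projection and a function $g=g\circ\Pi\in\mathcal F$, and $f_\theta:=g$. It asserts that
$$\Pi X\text{ and }\Pi^\perp X\text{ are independent},\qquad f_P(x)=g(\Pi x)+r_P(\Pi^\perp x)\ \text{ for some function }r_P,\tag{7}$$
where $\Pi^\perp:=I-\Pi$. The function $r_P$ and both marginal laws may change with $P$.

**Corollary 1.** *Nonlinear ISD satisfies Setting 2 with $w=4$. On every nonempty $\mathcal Q\subseteq\mathcal P$, there is a unique hypothesis with largest $\Pi$ among those that hold, and its predictor dominates all the others. Hence nonlinear ISD is attainable.*

## 6 Summary

The zero-shot performance of the invariant component can be matched at almost all times, without identifying the decomposition and without assuming that past invariances persist. For linear predictors, two observations per regime are necessary and sufficient, and the minimax rate is $\min\{(nw)^{-1/3},w^{-1}\}$ up to logarithms. In general, attainability is equivalent to the existence of a dominant predictor.

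We have not optimized the polynomial dependence on $p$ and $K$ or the logarithmic factors. The nonlinear result gives uniform convergence, but no rate and no efficient algorithm. Dependent observations are not covered.

## Appendix A. Auxiliary results

Lemmas 1–4 are deterministic and hold for any regular sequence. With $\kappa:=K^{3/2}$, regularity gives $\|W\|\le K^{1/2}$, $\|\phi\|\le K$, $\kappa^{-1}I\preceq S_t\preceq\kappa I$ and $\|g_t\|\lesssim1$. We write
$$\Psi_t(v):=\Delta_t(Wv)=2v^\top(S_t\phi+g_t)-v^\top S_tv,\qquad\|A\|_\lambda^2:=\mathcal E(A)+\lambda\|A\|_F^2 .$$

**Proof of Lemma 1.** Take a decomposition. Its subspaces are orthogonal with respect to $\bar\Sigma$, so $W^{-1}\mathcal S$ and $W^{-1}\mathcal R$ are orthogonal complements. The projection $\Pi$ onto the first satisfies $\Pi S_t(I-\Pi)=0$, and hence commutes with $S_t$. Since $g_t=S_t(W^{-1}\gamma_t-\phi)$, we get
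$$\Pi g_t=S_t(W^{-1}\beta-\Pi\phi).$$
Over $[N]$, the $g_t$ average to $0$ and the $S_t$ average to $I$. Thus $\beta=W\Pi\phi$ and $\Pi g_t=0$. Conversely, (2) gives $\Pi S_t(I-\Pi)=0$ and $\Pi W^{-1}\gamma_t=\Pi\phi$, which are the conditions of Definition 1.

Condition (2) says that $\operatorname{ran}\Pi$ is invariant under every $S_t$ and orthogonal to every $g_t$. The sum of all such subspaces has the same properties, so there is a largest $\Pi$. Finally, (2) gives $\Psi_t(\Pi\phi)=\|S_t^{1/2}\Pi\phi\|^2\ge0$. If $\Pi'\preceq\Pi$ also satisfies (2), then $\Psi_t(\Pi\phi)-\Psi_t(\Pi'\phi)=\|S_t^{1/2}(\Pi-\Pi')\phi\|^2\ge0$. ∎

For $u\in[0,1)$, let $Q_u$ be the projection onto the eigenvectors of $B$ with eigenvalue above $u$.

**Lemma 2.** *Let $\Pi$ satisfy (2) on $[N]$. Then:*

*(i) $0\prec B\preceq I$ and $B\Pi=\Pi B=\Pi$. In particular, $B=\int_0^1Q_u\,du$ and $Q_u\succeq\Pi$.*

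*(ii) $\lambda\|AB^{-1/2}\|_F^2\le2\|A\|_\lambda^2$ for all symmetric $A$.*

*(iii) $\int_0^1\mathcal E(Q_u)\,du\le\lambda p^2$.*

*(iv) $\operatorname{tr}(B-\Pi)\le\lambda p/\mu$, and $\mu>0$ if $\Pi$ is the largest projection on $[N]$.*

*Proof.* Put $H:=\sum_{t\le N}(S_t^2+g_tg_t^\top)$. On all of $\mathbb R^{p\times p}$, define
$$\mathcal LA:=\sum_{t\le N}\big([S_t,[S_t,A]]+g_tg_t^\top A+Ag_tg_t^\top\big)=HA+AH-2\sum_{t\le N}S_tAS_t .$$
This operator is self-adjoint and positive semidefinite for the trace inner product. It commutes with transposition, and $\langle A,\mathcal LA'\rangle=\mathcal E(A,A')$ for symmetric arguments. With $T_s:=e^{-s\mathcal L}$, equation (3) therefore gives
$$B=\lambda(\mathcal L+\lambda)^{-1}I=\int_0^\infty\lambda e^{-\lambda s}\,T_sI\,ds .$$

(i) The maps $A\mapsto e^{-sH}Ae^{-sH}$ and $A\mapsto\sum_tS_tAS_t$ preserve positive semidefiniteness. By the Lie product formula, so does $T_s$. Since $\mathcal LI\succeq0$, we have $\frac d{ds}T_sI=-T_s\mathcal LI\preceq0$. Hence $0\preceq T_sI\preceq I$, and $T_sI\succ0$ for small $s$. This gives $0\prec B\preceq I$.

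By (2), $\mathcal L(\Pi A)=\Pi\mathcal LA$ and $\mathcal L\Pi=0$. So $(\mathcal L+\lambda)(\Pi B)=\lambda\Pi=(\mathcal L+\lambda)\Pi$, and $\Pi B=\Pi$.

(ii) Expanding the products shows that, for every matrix $U$,
$$U^\top\mathcal LU+(\mathcal LU)^\top U-\mathcal L(U^\top U)=2\sum_{t\le N}\big([S_t,U]^\top[S_t,U]+U^\top g_tg_t^\top U\big)\succeq0 .$$
Let $F$ be any matrix and put $U_x:=T_xF$. By this identity, $x\mapsto T_{s-x}(U_x^\top U_x)$ is nonincreasing on $[0,s]$ in the semidefinite order. This yields the Kadison–Schwarz inequality $(T_sF)^\top(T_sF)\preceq T_s(F^\top F)$. Taking traces gives
$$\langle F,T_{2s}F\rangle=\|T_sF\|_F^2\le\operatorname{tr}(F^\top F\,T_sI).$$
We integrate against $2\lambda e^{-2\lambda s}\le2\lambda e^{-\lambda s}$ and obtain
$$\langle F,\lambda(\mathcal L+\lambda)^{-1}F\rangle\le2\langle F,FB\rangle .$$
Both sides are positive definite quadratic forms on $\mathbb R^{p\times p}$, and inversion reverses their order. Hence $\lambda\langle F,FB^{-1}\rangle\le2\langle F,(\mathcal L+\lambda)F\rangle$. Now take $F=A$.

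(iii) In an eigenbasis of $B$, write $Q_u=\operatorname{diag}(q)$ and $Q_{u'}=\operatorname{diag}(q')$. These projections are nested, so
$$\langle\partial_tQ_u,\partial_tQ_{u'}\rangle=\sum_{i,j}(S_t)_{ij}^2(q_i-q_j)(q_i'-q_j')+2\sum_i(g_t)_i^2q_iq_i'\ge0 .$$
If $Q_u$ equals $Q$ on an interval of length $a$, it follows from (3) that
$$a\,\mathcal E(Q)\le\int_0^1\mathcal E(Q_u,Q)\,du=\mathcal E(B,Q)=\lambda\operatorname{tr}((I-B)Q)\le\lambda p .$$
There are at most $p$ nonzero values of $Q$.

(iv) The matrix $B':=B-\Pi$ is positive semidefinite, and $B'\Pi=0$. Thus
$$\frac\mu p(\operatorname{tr}B')^2\le\mu\|B'\|_F^2\le\mathcal E(B')=\mathcal E(B,B')\le\lambda\operatorname{tr}B' .$$
If $\mu=0$, some symmetric $A\ne0$ has $A\Pi=0$ and $\mathcal E(A)=0$. Its range is invariant under the $S_t$, and orthogonal to the $g_t$ and to $\operatorname{ran}\Pi$. So $\Pi$ is not the largest. ∎

**Lemma 3.** *Let $\Pi$ satisfy (2) on $[N]\cup\{t\}$, and put $J_t:=\int_0^1\|\partial_tQ_u\|^2du$. For every symmetric $E$,*
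$$\Psi_t(\Pi\phi)-\Psi_t((B+E)\phi)\lesssim J_t+\|EB^{-1/2}\|_F^2 .$$

*Proof.* The projection $P_u:=Q_u-\Pi$ satisfies $\Pi S_tP_u=0$ and $\partial_tP_u=\partial_tQ_u$. Therefore
$$\begin{aligned}\Psi_t(Q_u\phi)-\Psi_t(\Pi\phi)&=\Psi_t(P_u\phi)\\&=\|S_t^{1/2}P_u\phi\|^2+2(P_u\phi)^\top\big([P_u,S_t](I-P_u)\phi+P_ug_t\big)\\&\ge\frac1{2\kappa}\|P_u\phi\|^2-C\|\partial_tQ_u\|^2 .\end{aligned}$$
Put $a^2:=\int_0^1\|P_u\phi\|^2du$. Since $\Psi_t$ is concave, Jensen's inequality gives
$$\Psi_t(B\phi)\ge\Psi_t(\Pi\phi)+\frac{a^2}{2\kappa}-CJ_t.\tag{8}$$

The positive term in (8) will absorb the first-order effect of $E$. Let $z:=S_t(I-B)\phi+g_t$. Since $(I-B)\Pi=0$,
$$Q_uz=S_t(I-B)P_u\phi+[Q_u,S_t](I-B)\phi+Q_ug_t .$$
Hence $\|B^{1/2}z\|^2=\int_0^1\|Q_uz\|^2du\lesssim a^2+J_t$. With $b:=\|EB^{-1/2}\|_F\ge\|E\|$, we obtain
$$\Psi_t((B+E)\phi)-\Psi_t(B\phi)=2\phi^\top EB^{-1/2}B^{1/2}z-\phi^\top ES_tE\phi\ge-Cb\big(a+J_t^{1/2}+b\big).$$
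The right side is at least $-a^2/(2\kappa)-C'(J_t+b^2)$. Adding (8) proves the claim. ∎

**Lemma 4.** *Let $1\le\lambda\le N$, and let $\hat\beta^N$ be computed from any value of $(\hat m,\hat G)$. Put*
$$\Gamma:=(G+\lambda I)^{-1/2},\qquad\zeta:=\|\hat m-\bar m\|,\qquad\eta:=\|\Gamma(\hat G-G)\Gamma\|_F+\zeta\sqrt{N/\lambda}.$$
*For every decomposition on $[N]\cup\{t\}$,*
$$\Delta_t(\beta)-\Delta_t(\hat\beta^N)\lesssim\lambda\min\{\ell_t,1/\mu\}+\lambda/N+\eta^2 .$$

*Proof.* Both $\beta$ and $\hat\beta^N$ have norm at most $2K^2$. We may therefore assume $\eta\le\eta_0$, where $1/\eta_0$ is a sufficiently large polynomial in $p$ and $K$. Then $\zeta\le\eta_0$ and $\hat\Sigma\succeq(2K)^{-1}I$, and so
$$\|\hat W-W\|\lesssim\zeta,\qquad\|D_A\|_F\lesssim\|A\|_F,\qquad\|\hat D_A-D_A\|_F\lesssim\zeta\|A\|_F .$$
Put $F_A:=D_A\Gamma^{-1}$ and $\hat F_A:=\hat D_A\Gamma^{-1}$. Since $\|\Gamma^{-1}\|^2\le KN+\lambda$,
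$$\|F_A\|_F^2=\mathcal E(A)+\lambda\|D_A\|_F^2\lesssim\|A\|_\lambda^2,\qquad\|\hat F_A-F_A\|_F\lesssim\eta\|A\|_\lambda.\tag{9}$$
We have $\mathcal E(A,A')=\operatorname{tr}(F_A\,\Gamma G\Gamma\,F_{A'}^\top)$, the analogous identity for $\hat{\mathcal E}$, and $\|\Gamma G\Gamma\|\le1$. Thus
$$|\hat{\mathcal E}(A,A')-\mathcal E(A,A')|\le C\eta\|A\|_\lambda\|A'\|_\lambda .$$

If $C\eta_0\le1/2$, the system defining $\hat B$ is positive definite. Subtracting (3) from it shows that $E:=\hat B-B$ satisfies
$$\|E\|_\lambda^2=(\mathcal E-\hat{\mathcal E})(\hat B,E)\le C\eta\big(\|B\|_\lambda+\|E\|_\lambda\big)\|E\|_\lambda .$$
Also $\|B\|_\lambda^2=\lambda\operatorname{tr}B\le\lambda p$. Hence $\|E\|_\lambda\lesssim\eta\sqrt\lambda$, and Lemma 2(ii) gives $\|EB^{-1/2}\|_F\lesssim\eta$.

The vector (5) is within $C\zeta$ of $W\hat B\phi$, and so within $C\eta$ of $WB\phi$, whose norm is at most $K^{3/2}$. For small $\eta_0$ it is therefore not truncated. Lemma 3 now gives
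$$\Delta_t(\beta)-\Delta_t(\hat\beta^N)\lesssim J_t+\eta^2+\zeta,\qquad\text{where }\zeta\le\lambda/N+\eta^2 .$$

It remains to bound $J_t$. By (9), $\|\partial_tQ_u\|^2=\|F_{Q_u}\Gamma m_t\|^2\lesssim\ell_t\|Q_u\|_\lambda^2$, so $J_t\lesssim\lambda\ell_t$ by Lemma 2(iii). Also $\|\partial_tQ_u\|^2=\|\partial_tP_u\|^2\lesssim\operatorname{tr}P_u$, so $J_t\lesssim\lambda/\mu$ by Lemma 2(iv). ∎

**Lemma 5.** *In Setting 1, let $(m_t^\circ)$ be regular and $w$-persistent, with $w\ge2$. Suppose that $h\le\lambda$ and $R:=\sum_{t\le N+h}\|m_t-m_t^\circ\|^2\le\lambda$. Define $\bar m$, $G$, $\Gamma$ and $\eta$ from $(m_t^\circ)$ and the estimates (4). Then*
$$\mathbb E\eta^2\lesssim\frac{1+R}\lambda+\frac N{w\lambda^2}.$$

*Proof.* Since $\mathbb E\|M_t\|^2\le K$, we have $\mathbb E\zeta^2\le(K+R)/N$. This bounds the second part of $\eta$.

Let $\mathbf M$, $\mathbf m$ and $\mathbf m^\circ$ be the matrices with rows $M_t$, $m_t$ and $m_t^\circ$, for $t\le N+h$. Let $U_0,U_+,U_-\in\mathbb R^{N\times(N+h)}$ map $\mathbf M$ to the matrices with rows $M_t$, $M_t^+$ and $M_t^-$. Then
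$$\hat G=\mathbf M^\top\Omega\mathbf M,\qquad\Omega:=\operatorname{sym}\big(U_0^\top U_++U_-^\top U_0-U_-^\top U_+\big).$$
The three matrices $U_0,U_\pm$ are nonnegative, with row and column sums at most one, and $\|U_\pm\|_F^2\le N/h$. Hence $\|\Omega\|\le3$ and $\|\Omega\|_F^2\le9N/h$. Each product in (4) involves distinct times, so $\Omega$ has zero diagonal.

The regime of $t$ has at least $2h$ points. It therefore contains $\{t-h,\dots,t\}$ or $\{t,\dots,t+h\}$, and so
$$(m_t^\circ-m_t^{\circ-})(m_t^\circ-m_t^{\circ+})^\top=0 .$$
Expanding and summing over $t\le N$ gives $G=\mathbf m^{\circ\top}\Omega\mathbf m^\circ$. With $\Xi:=\mathbf M-\mathbf m$, it follows that
$$\hat G-G=\big(\mathbf m^\top\Omega\mathbf m-\mathbf m^{\circ\top}\Omega\mathbf m^\circ\big)+2\operatorname{sym}(\mathbf m^\top\Omega\,\Xi)+\Xi^\top\Omega\,\Xi .$$

We have $\|\mathbf m^\circ\Gamma\|_F^2\le d+hK/\lambda\lesssim1$ and $\|(\mathbf m-\mathbf m^\circ)\Gamma\|_F^2\le R/\lambda\le1$. After multiplication by $\Gamma$ on both sides, the first term therefore has squared Frobenius norm $\lesssim R/\lambda$.

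The rows of $\Xi$ are independent and centered, with second moments at most $K$. Hence
$$\mathbb E\|\Gamma\mathbf m^\top\Omega\,\Xi\Gamma\|_F^2\le\frac K\lambda\|\Omega\mathbf m\Gamma\|_F^2\lesssim\frac1\lambda,\qquad\mathbb E\|\Gamma\Xi^\top\Omega\,\Xi\Gamma\|_F^2\le\frac{2K^2\|\Omega\|_F^2}{\lambda^2}\lesssim\frac N{w\lambda^2}.$$
For the last bound we used that $\Omega$ has zero diagonal, so terms indexed by different unordered pairs of times are uncorrelated. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Take positive parts and expectations in Lemma 4, and apply Lemma 5 with $m_t^\circ=m_t$. ∎

### B.2 Proof of Theorem 2

All the parameters involved have norm at most $2K^2$, so the claim is trivial unless $n\rho^2\le\lambda$. Replacing $\Delta_t$ by its analogue for $m_t^\circ$ changes the shortfall by at most $C\rho\le C(\lambda/n+n\rho^2/\lambda)$. The first $2\lambda$ times contribute at most $C\lambda/n$.

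For $2\lambda<t\le n$, let $N_t$ be the value of $N$ used in (6). Then $\lambda\le N_t$, $N_t+h<t$ and $t-N_t\le2\lambda$. Put $G_j:=\lambda I+\sum_{s\le j}m_s^\circ m_s^{\circ\top}$. Lemmas 4 and 5, applied to $(m_t^\circ)$, bound the expected shortfall at time $t$ by a multiple of
$$\lambda\,m_t^{\circ\top}G_{N_t}^{-1}m_t^\circ+\frac\lambda{N_t}+\frac{1+n\rho^2}\lambda+\frac n{w\lambda^2}.$$
The second term sums over $t$ to at most $C\lambda\log n$. For the first, note that $G_t\preceq G_{N_t}+2\lambda KI\preceq(1+2K)G_{N_t}$. The usual log-determinant argument gives
$$\sum_{t\le n}m_t^{\circ\top}G_t^{-1}m_t^\circ=\sum_{t\le n}\Big(1-\frac{\det G_{t-1}}{\det G_t}\Big)\le\log\frac{\det G_n}{\det G_0}\le d\log(1+nK).$$
Summing over $t$ proves the first claim. The second follows by substitution, because $w\le\sqrt n$ implies $\lambda\ge w$ and $1/\lambda\le(nw)^{-1/3}$. ∎

### B.3 Proof of Theorem 3

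*Upper bound.* Theorem 2 covers $w\le\sqrt n$. To obtain the bound $w^{-1}\log^2n$, we combine the median of means with Lepski's method.

Let $b:=\lceil8\log(dn^2)\rceil$. For $k<t$, split the last $k$ vectors $M_s$ into $b$ groups of size $\lfloor k/b\rfloor$, and take the coordinatewise median of the group means. Use $0$ if $k<b$. Suppose these $k$ times lie in the regime of $t$. By the inequalities of Chebyshev and Hoeffding, the estimate is then within $r_k:=C\sqrt{(\log n)/k}$ of $m_t$ with probability at least $1-n^{-2}$.

Take the largest $k\ge0$ for which the first $k$ balls of radii $r_1,\dots,r_k$ around these estimates have a common regular point $(\tilde\Sigma,\tilde c)$. Predict with $\hat\beta_t:=\tilde\Sigma^{-1}\tilde c$. If the regime of $t$ contains $j\ge1$ earlier times, the chosen point is within $2r_j$ of $m_t$ with probability at least $1-1/n$. Hence
$$\mathbb E\big[\Delta_t(\gamma_t)-\Delta_t(\hat\beta_t)\big]=\mathbb E\|\Sigma_t^{1/2}(\hat\beta_t-\gamma_t)\|^2\lesssim\frac{\log n}j .$$
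Since $\gamma_t$ maximizes $\Delta_t$, each regime contributes at most $C\log^2n$ to $n\operatorname{Sh}_n$. At most $2n/w$ regimes meet $[n]$.

*Lower bound.* Let the first two coordinates of $X_t$ be uniform on $\{\pm\sqrt2e_1,\pm\sqrt2e_2\}$. Let the remaining coordinates be independent random signs with zero coefficients, which we omit from the notation. Put $Y_t=X_t^\top\gamma_t+\epsilon_t$, with independent standard normal noise. For $\delta^2:=r/16$ and $\sigma\in\{\pm1\}$, define the orthogonal vectors
$$b_\sigma:=(1,-\sigma\delta),\qquad v_\sigma:=(\delta^2,\sigma\delta).$$
Split $\mathbb N$ into blocks of length $w$. On each block, draw an independent uniform sign $\xi$ and set $\gamma_t=b_\sigma+(1+\xi)v_\sigma$.

Every realization satisfies Setting 1, since $\Sigma_t=I$, $\|X_t\|^2=p$ and $|X_t^\top\gamma_t|\le2$. It has a decomposition with $\mathcal R=\operatorname{span}(v_\sigma)$ and $\beta=b_\sigma$. By Lemma 1, it suffices to bound $\operatorname{Sh}_n(b_\sigma)$ from below.

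Fix $t\le n$ and condition on $\xi=-1$ in its block. Then $\gamma_t=b_\sigma$, and the shortfall at $t$ equals $\|\hat\beta_t-b_\sigma\|^2$. Let $\mathbb P_\sigma$ be the conditional law of the observations before $t$. We bound $H^2:=\int(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-})^2$, which is subadditive over the independent blocks. The current block contributes at most its Kullback–Leibler divergence, which is at most $2w\delta^2$.

For an earlier block, condition on its covariates. Let $n_j$ count the times at which coordinate $j\in\{1,2\}$ is nonzero, and put $\alpha_1:=\delta^2\sqrt{2n_1}$ and $\alpha_2:=\delta\sqrt{2n_2}$. Both are at most one. We use as reference the model with parameter $b_\sigma+v_\sigma=(1+\delta^2,0)$, which does not depend on $\sigma$. After averaging over $\xi$, the likelihood ratio is
$$e^{-(\alpha_1^2+\alpha_2^2)/2}\cosh(\alpha_1U_1+\sigma\alpha_2U_2)=L_1L_2(1+\sigma\tau_1\tau_2).$$
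Here $U_1$ and $U_2$ are independent standard normal variables under the reference, $L_j:=e^{-\alpha_j^2/2}\cosh(\alpha_jU_j)$, and $\tau_j:=\tanh(\alpha_jU_j)$. Now
$$(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2\quad(|x|\le1),\qquad\mathbb E[L_j\tau_j^2]\le\alpha_j^2\,\mathbb E[L_jU_j^2]=\alpha_j^2(1+\alpha_j^2).$$
The block therefore contributes at most $8\alpha_1^2\alpha_2^2\le8w^2\delta^6$. Altogether,
$$H^2\le8nw\delta^6+2w\delta^2\le\tfrac1{512}+\tfrac18<\tfrac14 ,$$
so the total variation distance is at most $1/2$. Since $\|\beta-b_+\|^2+\|\beta-b_-\|^2\ge2\delta^2$ for all $\beta$,
$$\mathbb E_+\|\hat\beta_t-b_+\|^2+\mathbb E_-\|\hat\beta_t-b_-\|^2\ge\delta^2 .$$
The conditioning event has probability $1/2$. Averaging over $\sigma$ and $t$, some realization has shortfall at least $\delta^2/4=r/64$.

A procedure that uses only the last $L\ge w$ observations sees at most $2L/w$ earlier blocks. The same argument then applies with $L$ in place of $n$ in the definition of $r$. ∎

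### B.4 Proof of Proposition 1

We use moment matching, as Tian et al. (2017) do for binomial mixtures. Let $X_t$ consist of independent random signs, and let $Y_t\in\{\pm1\}$ have conditional mean $\gamma X_{t,1}$, with $\gamma\in[0,1]$.

Independently on each block of length $w$, set $\gamma=\frac12\big(1-\cos\frac{\pi j}{w+1}\big)$. Under the first prior, $j$ is uniform on the even residues modulo $2(w+1)$. Under the second, it is uniform on the odd residues. The probability of any outcome in a block is a trigonometric polynomial of degree at most $w$ in $\pi j/(w+1)$. Its average over $w+1$ equally spaced angles does not depend on their offset. The data therefore have the same law under both priors.

Under the first prior, $v^{\rm mm}\ge0$, and $\gamma=0$ with probability $1/(w+1)$. Under the second,
$$\gamma\ge a:=\sin^2\frac\pi{2w+2}\ge(w+1)^{-2}.$$
So $v^{\rm mm}\ge a^2$, and $\gamma=a$ with probability at least $1/(w+1)$. In the two events $\gamma=0$ and $\gamma=a$, a parameter $\beta$ loses at least $\beta_1^2$ and $(a-\beta_1)^2$, respectively. These sum to at least $a^2/2$.

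At the first time of a block, $\hat\beta_t$ is independent of $\gamma$ and has the same law under both priors. Such times make up at least a fraction $1/w$ of $[n]$. Averaging over the two priors gives a loss of at least $a^2/(4w(w+1))$, which proves (ii).

For $w=1$, the second prior gives the constant sequence $\gamma=a=1/2$, for which $\Delta_t(\beta^{\rm inv})=a^2$. Under the first prior, $\Delta_t(\beta^{\rm inv})\ge0$. The same computation proves (i). ∎

### B.5 Proof of Theorem 4

Write $\operatorname{sh}(f,\theta,P):=[\Delta_P(f_\theta)-\Delta_P(f)]_+$. This function is continuous, and convex in $f$.

*Necessity.* Suppose that dominance fails for $\mathcal Q$. By compactness of $\mathcal F$, there are laws $P^1,\dots,P^k\in\mathcal Q$, hypotheses $\theta_1,\dots,\theta_k$ that hold on $\mathcal Q$, and a constant $c>0$ such that
$$\sum_i\operatorname{sh}(f,\theta_i,P^i)\ge c\qquad\text{for all }f\in\mathcal F.$$
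On each block of length $w$, draw the law independently and uniformly from this list. At the first time of a block, $\hat f_t$ is independent of $P_t$, so $\sum_i\mathbb E\operatorname{sh}(\hat f_t,\theta_i,P_t)\ge c/k$. For every $n$, some realization and some $\theta_i$ thus have shortfall at least $c/(k^2w)$.

*Sufficiency, step 1: a bound for each distribution of environments.* Fix $\epsilon>0$. For a probability measure $\pi$ on $\mathcal P$, put $V(\theta,\pi):=\int V(\theta,P)\,\pi(dP)$ and $\Theta_\pi:=\{\theta:V(\theta,\pi)=0\}$. Choose a dense sequence $(\theta_i)$ in $\Theta_\pi$ and set
$$U_\pi(P):=\sum_i2^{-i}V(\theta_i,P),$$
with $U_\pi:=0$ if $\Theta_\pi$ is empty. The function $U_\pi$ is continuous and has $\pi$-integral zero. Every $\theta\in\Theta_\pi$ holds on its zero set, which is nonempty. Let $f_\pi$ be dominant for this set.

Then $\operatorname{sh}(f_\pi,\theta,P)=0$ whenever $U_\pi(P)+V(\theta,\pi)=0$. By compactness, there is $C_\pi<\infty$ with
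$$\operatorname{sh}(f_\pi,\theta,P)\le\epsilon+C_\pi\big(U_\pi(P)+V(\theta,\pi)\big)\qquad\text{for all }\theta,P.$$
Define $\Lambda_\pi(\theta,P):=C_\pi\big(U_\pi(P)+V(\theta,\pi)-V(\theta,P)\big)$. Its $\pi$-integral vanishes for every $\theta$, and
$$\operatorname{sh}(f_\pi,\theta,P)\le\epsilon+\Lambda_\pi(\theta,P)\qquad\text{whenever }V(\theta,P)=0.\tag{10}$$

*Step 2: reduction to a finite game.* The map $\nu\mapsto\max_\theta\int\Lambda_\pi(\theta,P)\,\nu(dP)$ is weakly continuous and vanishes at $\nu=\pi$. The probability measures on $\mathcal P$ form a compact set. So there are $\pi_1,\dots,\pi_J$ such that, at each $\nu$, one of the $J$ corresponding maps is below $\epsilon$.

For a probability vector $\alpha$, put $\Lambda_\alpha:=\sum_j\alpha_j\Lambda_{\pi_j}$ and $f_\alpha:=\sum_j\alpha_jf_{\pi_j}$. By uniform continuity, there is a finite $\Theta_0\subseteq\Theta$ such that each $\theta$ has some $\theta_0\in\Theta_0$ with $|\Lambda_\alpha(\theta,P)-\Lambda_\alpha(\theta_0,P)|\le\epsilon$ for all $\alpha$ and $P$. For each probability vector $q$ on $\Theta_0$, the minimax theorem in $(\alpha,\nu)$ gives a vector $\alpha(q)$ with
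$$\sum_{\theta\in\Theta_0}q(\theta)\Lambda_{\alpha(q)}(\theta,P)\le\epsilon\qquad\text{for all }P\in\mathcal P.\tag{11}$$
We take the one of least norm, which is measurable in $q$.

*Step 3: unbiased estimates with unknown change points.* Let $v$ be a kernel of order $w$, which we may take to be symmetric. For $t\ge w$, consider
$$\sum_{\substack{a+b=w-1\\a,b\ge0}}v(Z_{t-a},\dots,Z_{t+b})-\sum_{\substack{a+b=w\\a,b\ge1}}v(Z_{t-a},\dots,Z_{t-1},Z_{t+1},\dots,Z_{t+b}).\tag{12}$$
By persistence, $P_{t-a_0}=\dots=P_{t+b_0}$ for some $a_0,b_0\ge0$ with $a_0+b_0=w-1$. If $a\le a_0$, the term $(a,b)$ of the second sum has the same mean as the term $(a-1,b)$ of the first. If $a>a_0$, then $b\le b_0$, and it has the same mean as the term $(a,b-1)$. Only the term $(a_0,b_0)$ survives, so (12) has mean $\int v\,dP_t^{\otimes w}$.

Each $\Lambda_\alpha(\theta,P_t)$ therefore has an unbiased estimate that uses only $Z_{t-w+1},\dots,Z_{t+w-1}$. Its second moment is bounded uniformly.

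*Step 4: the procedure.* Predict arbitrarily for $t<w$, and let $q_t$ be uniform for $w\le t<3w$. For $t\ge w$, put $\alpha_t:=\alpha(q_t)$ and $\hat f_t:=f_{\alpha_t}$. Let $\hat\Lambda_t\in\mathbb R^{\Theta_0}$ be the estimate of $\Lambda_{\alpha_t}(\cdot,P_t)$ from step 3. Let $q_{t+2w}$ be the Euclidean projection of $q_t+n^{-1/2}\hat\Lambda_t$ onto the simplex. Then $q_t$ depends only on observations before $t-w$, so $\hat\Lambda_t$ is conditionally unbiased given $q_t$.

As in Zinkevich (2003), expand $\|q_{t+2w}-e_{\theta_0}\|^2$ and telescope within each of the $2w$ residue classes. This gives
$$\sum_{t=w}^n\big(\hat\Lambda_t(\theta_0)-\langle q_t,\hat\Lambda_t\rangle\big)\le2w\sqrt n+\frac1{2\sqrt n}\sum_{t=w}^n\|\hat\Lambda_t\|^2 .$$
Taking expectations and using (11), we get $\sum_{t=w}^n\mathbb E\Lambda_{\alpha_t}(\theta_0,P_t)\le\epsilon n+O(\sqrt n)$, uniformly over $\theta_0\in\Theta_0$ and over the sequences.

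If $\theta$ holds on $\{P_1,\dots,P_n\}$, then (10) and convexity give $\operatorname{sh}(\hat f_t,\theta,P_t)\le2\epsilon+\Lambda_{\alpha_t}(\theta_0,P_t)$. The shortfall is therefore at most $3\epsilon+O(n^{-1/2})$. ∎

### B.6 Proof of Corollary 1

*Setting 2 holds.* The exponential moment bound gives tightness and uniform integrability of all polynomials in $(X,Y)$. The first two conditions defining $\mathcal P$ are preserved by weak limits. The values $f_P(0)$ are bounded, so the Arzelà–Ascoli theorem shows that the third is preserved as well. Thus $\mathcal P$ is compact, as are $\mathcal F$ and $\Theta$, and $\Delta$ is continuous.

Let $X'$ be an independent copy of $X$. For $j\in\{0,1\}$, define
$$\psi_j(\omega):=\mathbb E\Big[(Y-g(X))^j\Big(e^{i\omega^\top X}-e^{i\omega^\top(\Pi X'+\Pi^\perp X)}\Big)\Big].$$
Let $V(\theta,P)$ be the integral of $|\psi_0|^2+|\psi_1|^2$ against the standard Gaussian measure. It is continuous, and it has a kernel of order four with uniformly bounded second moments.

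The identity $\psi_0\equiv0$ is equivalent to the independence in (7). Given independence, $\psi_1\equiv0$ is equivalent to
$$(f_P-g)(X)=\mathbb E[(f_P-g)(X)\mid\Pi^\perp X]\quad\text{almost surely},$$
by uniqueness of Fourier transforms. Both sides have continuous versions, and $X$ has full support. Hence $V(\theta,P)=0$ if and only if (7) holds.

*Dominance.* We use Hessians, as is common in independent subspace analysis (Gutch and Theis, 2012). Fix $\mathcal Q$ and consider the matrices and vectors
$$\nabla_\omega^2\log\mathbb E_Pe^{\omega^\top X},\qquad\nabla^2(f_P*\varphi)(x),\qquad\nabla\big((f_P-f_{P'})*\varphi\big)(x).$$
Here $P,P'\in\mathcal Q$, $\omega,x\in\mathbb R^p$, and $\varphi$ is smooth with compact support.

A smooth function is the sum of a function of $\Pi x$ and a function of $\Pi^\perp x$ exactly when all its Hessians commute with $\Pi$. Such additivity is preserved by convolution and by pointwise limits. It follows that $(\Pi,g)$ holds on $\mathcal Q$ if and only if $\Pi$ commutes with all the matrices above, $\Pi$ annihilates all the vectors, and $g=f_P\circ\Pi-f_P(0)$. The condition on the vectors makes this $g$ independent of $P\in\mathcal Q$, and it belongs to $\mathcal F$.

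As in Lemma 1, the admissible ranges of $\Pi$ are closed under sums, so there is a largest one. By (7), its predictor $g(X)$ equals $\mathbb E_P[Y\mid\Pi X]$ up to a constant, for each $P\in\mathcal Q$. It therefore maximizes $\Delta_P$ among all functions of $\Pi X$. These include the predictors of all hypotheses that hold on $\mathcal Q$. Theorem 4 completes the proof. ∎
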